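# Oracle Complexity of Nonsmooth DC Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many evaluations of the convex components and their subgradients are needed to find an ε-critical point of a difference of convex (DC) function in a fixed dimension $n\ge 2$. The initial level set is assumed to lie within a known distance $R$ of the starting point, and the components to have a known Lipschitz constant $L$ on a cube around it. With $N=LR/\varepsilon$, the complexity is $N^{(n-1)/(n+1)}$ for deterministic methods and $N^{n/(n+4)}$ for randomized ones, with constants depending on $n$. Thus the usual bound of order $N$ is not optimal in any fixed dimension, and randomization lowers the exponent exactly when $n\ge3$. The lower bounds hold for all algorithms, even if the first component is known in advance and saddle points and maximizers are accepted as solutions.

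**Keywords:** Nonsmooth optimization, DC functions, Critical points, Oracle complexity, Lower bounds

## 1 Introduction

We study the cost of solving locally the problem

$$
\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}
$$

where the *DC components* $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and accessible only through values and subgradients. In this setting Joki, Bagirov, Karmitsa and Mäkelä [11] introduced the proximal bundle method PBDC. Assuming a compact initial level set and known Lipschitz constants, they proved that it finds an approximately ε-critical point in finitely many steps. This raises the question of how many evaluations the task requires.

Let $R$ bound the radius of the level set, let $L$ be the Lipschitz constant, and put $N=LR/\varepsilon$. The DC algorithm (DCA) [18] reaches an ε-critical point after $O(N)$ convex subproblems [2, 21], and examples of its slow convergence are known [2, 7]. Such examples concern one method only. Tight lower bounds have recently been obtained for other notions of nonsmooth stationarity [12, 13], but they let the dimension grow with the accuracy. For global DC minimization, the bound on the number of cuts in [16] has an exponent proportional to the dimension.

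In fixed dimension, local optimization has mostly been studied for smooth functions. Vavasis [20] found a point with gradient norm at most $\gamma$ on a cube with $O(\gamma^{-2n/(n+2)})$ evaluations. The cut and flow method of Bubeck and Mikulincer [5] lowers the exponent to $2(n-1)/(n+1)$. In the plane the optimal order is $\gamma^{-1/2}$ [5, 10, 20]. We are not aware of matching bounds for problem (1) in any fixed dimension $n\geq2$.

In this paper we obtain such bounds for every $n\ge2$. Under assumptions **A1** and **A2** of Section 2, and up to logarithmic factors and constants depending on $n$, the number of evaluations needed to find an ε-critical point is

$$
N^{\frac{n-1}{n+1}}\ \text{ for deterministic methods},\qquad N^{\frac{n}{n+4}}\ \text{ for randomized methods}.\tag{2}
$$

In the plane both equal $N^{1/3}$. For a smooth objective with a quadratic second component, ε-criticality corresponds to $\gamma\approx\sqrt\varepsilon$, and the planar results above give the exponent $1/4$. The general DC problem therefore has a different complexity from the smooth one.

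Our algorithms use the difference of the Moreau envelopes of the components [9, 17] as a coarse model and leave the final descent to DCA. The deterministic one follows the cut and flow scheme [5]. The randomized one combines the random sampling of Aldous [3] with the exploration of one component of a level set.

The main new construction is in the lower bounds. We use a convex function whose derivative is a staircase with hyperbolic corners. It allows a long hidden valley to cross each block of a grid with only a logarithmic loss of height, without creating any ε-critical point before its end. Hiding a valley goes back to [20]. The combinatorial arguments adapt ideas from local search on graphs [1, 14, 22].

Section 2 fixes the setting and Section 3 introduces the model. The algorithms are given in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

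## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_n$ for the coordinate vectors. The dimension $n\ge2$ is fixed. The positive constants $c$ and $C$, and those hidden in $O(\cdot)$, depend only on $n$.

The *ε-subdifferential* of a convex function $g$ is

$$
\partial_\varepsilon g(x)=\{\xi\mid g(y)\ge g(x)+\xi^T(y-x)-\varepsilon\ \text{ for all }y\in\mathbb R^n\}.
$$

A point $x$ is *$(\delta,\varepsilon)$-critical* if

$$
\|\xi_1-\xi_2\|\le\delta\quad\text{for some }\xi_1\in\partial_\varepsilon f_1(x),\ \xi_2\in\partial_\varepsilon f_2(x).\tag{3}
$$

This is the stopping condition of PBDC. If it holds with $\delta=0$, the point is *ε-critical*.

An algorithm is given a starting point $x_0$ and numbers $L,R>0$ such that:

- **A1** The level set $\mathcal F_0=\{x\mid f(x)\le f(x_0)\}$ lies in the ball $\|x-x_0\|\le R$.
- **A2** Both components are $L$-Lipschitz on the cube $\|x-x_0\|_\infty\le5R$.

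An *oracle* is a fixed map which returns at $x$ the values $f_i(x)$ and subgradients $\xi_i\in\partial f_i(x)$, $i=1,2$. An algorithm must work for every such oracle, and only oracle calls are counted. We use two classical results.

**THEOREM 2.1.** [15] *Let a convex function be $G$-Lipschitz on a closed ball of radius $r$. The ellipsoid method minimizes it over the ball to accuracy $\gamma$ with $O(\log(2+Gr/\gamma))$ evaluations of its value and a subgradient.*

**THEOREM 2.2.** [6] *Let $D(s,p)$ be continuously differentiable and let $V$ be bounded and lower semicontinuous on a compact set. Then $\Psi(s)=\min_p\{D(s,p)+V(p)\}$ has the directional derivative $\Psi'(s;d)=\min\nabla_sD(s,p)^Td$, where the minimum is taken over the points $p$ attaining $\Psi(s)$.*

This is Danskin's theorem for the compact index set $\{(p,t)\mid V(p)\le t\le\sup V\}$.

## 3 Envelope model for DC functions

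In Sections 3–5 we translate and scale so that $x_0=0$, $f(0)=0$ and $L=R=1$. Thus $\varepsilon=1/N$, and we assume $N\ge2$. Define

$$
F_i(z)=\min_x\Big\{f_i(x)+\tfrac12\|x-z\|^2\Big\},\qquad F=F_1-F_2,
$$

$$
\Phi(x,z)=f_1(x)+\tfrac12\|x-z\|^2-F_2(z),\qquad B_0=[-3,3]^n .
$$

**LEMMA 3.1.** *The model has the following properties:*

*(i) $F(z)=\min_x\Phi(x,z)$, $f(x)\le\Phi(x,z)$, and $\Phi(x,\cdot)$ is convex.*

*(ii) If $\xi\in\partial f_2(x)$, then $\Phi(y,y+\xi)\le f_1(y)-f_2(x)-\xi^T(y-x)$ for all $y$.*

*(iii) If $F(z)\le0$, then $\|z\|\le2$.*

*(iv) The function $\frac12\|\cdot\|^2-F$ is convex, and $F$ is 2-Lipschitz on $B_0$.*

*Proof.* (i) The first two claims follow from the definitions of $F_1$ and $F_2$. The function $\frac12\|x-z\|^2-F_2(z)$ is a supremum of affine functions of $z$.

(ii) Replacing $f_2$ by its linearization at $x$ gives $F_2(y+\xi)\ge f_2(x)+\xi^T(y-x)+\frac12\|\xi\|^2$.

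(iii) Let $x_i$ attain $F_i(z)$, so that $\nabla F_i(z)=z-x_i\in\partial f_i(x_i)$. By (i) we have $f(x_1)\le F(z)\le0$. Hence $\|x_1\|\le1$ and $\|z-x_1\|\le1$.

(iv) Both $\frac12\|\cdot\|^2-F_1$ and $F_2$ are convex. For $z\in B_0$ and $\zeta\in\partial f_i(z)$, monotonicity of $\partial f_i$ gives $\|z-x_i\|\le\|\zeta\|\le1$. □

The last estimate and Theorem 2.1 show that for $z\in B_0$ we can compute a value $\tilde F(z)$ with $|\tilde F(z)-F(z)|\le\varepsilon/2$ using $O(\log N)$ calls.

Fix a *resolution* $\eta\in[\varepsilon,1]$. A *cell* is a closed box in $B_0$, possibly of lower dimension, with diameter at most $\sqrt\eta$. For a cell $S$ let $\mu(S)$ be the least value of $\tilde F$ at its vertices. A vertex attaining this value is called a *best vertex*.

**LEMMA 3.2.** *Every cell satisfies $|\mu(S)-\min_SF|\le\eta$.*

*Proof.* Write $z\in S$ as a convex combination $\sum\lambda_vv$ of the vertices. Lemma 3.1(iv) gives

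$$
F(z)\ge\sum\lambda_vF(v)-\tfrac12\sum\lambda_v\|v-z\|^2\ge\min_vF(v)-\eta/2 .
$$

The error in $\tilde F$ is at most $\eta/2$. □

## 4 Minimization algorithms

Both methods use the following procedure, which is DCA with inexact subproblems. A STOP terminates the whole method.

**ALGORITHM 4.1.** Descent$(z,\Delta)$

**Step 0.** *(Initialization)* Compute $x$ with $\Phi(x,z)\le F(z)+\varepsilon$.

**Step 1.** *(DCA steps)* Repeat the following $\lceil2\Delta/\varepsilon\rceil+2$ times. Take $\xi\in\partial f_2(x)$ and compute a point $y$ minimizing

$$
g(y)=f_1(y)-f_2(x)-\xi^T(y-x)
$$

over the unit ball to accuracy $\varepsilon/2$. If $g(y)>f(x)-\varepsilon/2$, then STOP with the solution $x$. Otherwise set $x=y$.

**Step 2.** *(Exit)* Take $\xi\in\partial f_2(x)$ and return $x+\xi$.

Each method begins by executing Steps 1 and 2 with $x=x_0$ and $\Delta=8\eta$. We denote the returned point by $z_0$.

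**ALGORITHM 4.2.** Deterministic method

**Step 0.** *(Initialization)* Set $\eta=\varepsilon^{2/(n+1)}$, compute $z_0$, and set $z=z_0$ and $B=B_0$.

**Step 1.** *(Cut)* Let $\Pi$ be the cross-section of $B$ which bisects its longest side. Tile $\Pi$ with $O(\eta^{-(n-1)/2})$ cells. Among their vertices and $z$, select a point $y$ with the least value of $\tilde F$.

**Step 2.** *(Descent)* Set $z=\text{Descent}(y,6\eta)$. Replace $B$ by the half containing $z$ and go to Step 1.

**ALGORITHM 4.3.** Randomized method

**Step 0.** *(Initialization)* Set $\eta=\varepsilon^{4/(n+4)}$ and $q=\lceil\eta^{-n/4}\rceil$, and compute $z_0$. Tile $B_0$ with a regular grid of $O(\eta^{-n/2})$ cells.

**Step 1.** *(Sampling)* Draw cells $S_1,\dots,S_q$ independently and uniformly, and set $\lambda=\min\{-2\eta,\mu(S_1),\dots,\mu(S_q)\}$. If $\lambda=-2\eta$, set $z=z_0$. Otherwise set $z=\text{Descent}(v,7\eta)$, where $v$ is a best vertex of a sampled cell with $\mu=\lambda$.

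**Step 2.** *(Exploration)* Call a cell *low* if $\mu<\lambda$, and call two cells adjacent if they intersect. Starting from a cell containing $z$, find its connected component $\mathcal K$ of low cells by breadth-first search.

**Step 3.** *(Final descent)* Execute $\text{Descent}(z^*,3\eta)$, where $z^*$ is a best vertex of a cell minimizing $\mu$ on $\mathcal K$.

## 5 Convergence

DCA steps may be long. The key observation is that they can nevertheless be followed continuously inside a level set of the model.

**LEMMA 5.1.** *Let $F(z)\le-\varepsilon$ and $\Delta\ge\varepsilon$. Then Descent$(z,\Delta)$ uses $O((\Delta/\varepsilon)\log N)$ calls. It either stops at an ε-critical point in $\mathcal F_0$, or returns a point $z'$ with $F(z')\le F(z)-\Delta$ which is joined to $z$ by a path in $\{F\le F(z)+\varepsilon\}$.*

*Proof.* The cost follows from Theorem 2.1. After Step 0 we have $f(x)\le F(z)+\varepsilon\le0$.

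In Step 1 we have $g\ge f$ and $g(x)=f(x)\le0$. By **A1**, the minimum of $g$ over the unit ball is therefore its global minimum. If the procedure stops, then $g\ge g(x)-\varepsilon$ everywhere. This means that $\xi\in\partial_\varepsilon f_1(x)\cap\partial f_2(x)$. Otherwise $f(y)\le g(y)\le f(x)-\varepsilon/2$. By Lemma 3.1(ii), the last iterate $x$ satisfies $F(z')\le f(x)\le F(z)-\Delta$.

To construct the path, first join $z$ to $x+\xi$ by a segment, where $x$ is the first iterate. The convex function $\Phi(x,\cdot)$ majorizes $F$ and is at most $F(z)+\varepsilon$ at both ends.

For a step from $x$ to $y$, with next subgradient $\xi'\in\partial f_2(y)$, use the segments from $x+\xi$ to $y+\xi$ and from $y+\xi$ to $y+\xi'$. On the first one $F\le f(x)$, by Lemma 3.1(ii) and the convexity of $g$. On the second one $F\le\Phi(y,\cdot)\le\max\{g(y),f(y)\}\le f(x)$. □

The same argument shows that the initial run either stops at an ε-critical point or gives $F(z_0)\le-8\eta$.

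**THEOREM 5.2.** *Under **A1** and **A2**, Algorithm 4.2 finds an ε-critical point in $\mathcal F_0$ with $O(N^{(n-1)/(n+1)}\log^2N)$ oracle calls.*

*Proof.* We show that whenever Step 1 is entered,

$$
z\in B,\qquad F(z)\le-8\eta,\qquad F\ge F(z)+4\eta\ \text{ on the boundary of }B.\tag{4}
$$

Initially this follows from Lemma 3.1(iii). In Step 1 we have $F(y)\le F(z)+\eta$, and Lemma 3.2 gives $F\ge F(y)-2\eta$ on $\Pi$. The path of Lemma 5.1 lies in $\{F\le F(z)+2\eta\}$, so it stays in $B$. Its endpoint has value at most $F(y)-6\eta$. Hence (4) holds for the new point and the new box.

Since $F$ is 2-Lipschitz, (4) is impossible once the diameter of $B$ is below $2\eta$. The method therefore stops within $O(\log N)$ rounds. Each round uses

$$
O\big((\eta^{-(n-1)/2}+\eta/\varepsilon)\log N\big)=O\big(N^{(n-1)/(n+1)}\log N\big)
$$

calls. □

**THEOREM 5.3.** *Under **A1** and **A2**, Algorithm 4.3 always finds an ε-critical point in $\mathcal F_0$. The expected number of oracle calls is $O(N^{n/(n+4)}\log N)$.*

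*Proof.* Suppose that the method does not stop. After Step 1 we have $F(z)\le\lambda-6\eta$, so every cell containing $z$ is low. Lemma 3.2 gives

$$
F(z^*)\le F(z)+2\eta\le\lambda-4\eta,\qquad F\ge F(z^*)-2\eta\ \text{ on the cells of }\mathcal K .
$$

The path of the final descent lies in $\{F\le\lambda-3\eta\}\subset B_0$. All cells that it meets are low, so they belong to $\mathcal K$. Its endpoint has value at most $F(z^*)-3\eta$, which is a contradiction.

An additional uniformly drawn cell has a strictly smaller value of $\mu$ than all $q$ samples with probability at most $1/(q+1)$. Thus the expected number of low cells is $O(\eta^{-n/2}/q)=O(q)$. Each cell has fewer than $3^n$ neighbors, so the expected cost is $O((q+\eta/\varepsilon)\log N)$. □

**REMARK 5.4.** Suppose that $f$ satisfies **A1** and has a $\beta$-Lipschitz gradient. We may take $f_2=\frac\beta2\|\cdot-x_0\|^2$, $f_1=f+f_2$ and $L=O(\beta R)$. Every ε-critical point then has $\|\nabla f\|\le4\sqrt{\beta\varepsilon}$. Theorem 5.3 yields gradient norm at most $\gamma$ at an expected cost of order $(\beta R/\gamma)^{2n/(n+4)}$, up to a logarithm. For $n\ge3$ this exponent is below that of cut and flow.

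## 6 Lower bounds

We first show that the end of a hidden lattice path is hard to find. We then encode the path in a DC function whose approximate critical points all reveal its end.

### 6.1 Hidden paths

A *layer* of $\mathbb Z^n$ is a set on which the last coordinate is fixed. An *$(m,k)$-path* is a sequence $v_0=0,v_1=e_n,v_2,\dots,v_K$ of distinct points of $\{0,\dots,m\}^n$ such that consecutive points are lattice neighbors, the last coordinate never decreases, and each layer contains at most $k$ of the points.

A *path query* at $z\in\mathbb Z^n$ returns $(v_0,\dots,v_i)$ if $z=v_i$, and "no" if $z$ is not on the path. The task is to output $v_K$.

The two restrictions on layers are needed in Section 6.2, so we cannot simply quote known bounds for local search. The first lemma adapts the separator adversary of [14].

**LEMMA 6.1.** *Let $n\ge3$ and let $m$ be large. For some $k=O(m^{n-2})$, every deterministic algorithm needs at least $cm^{n-1}$ queries to find the end of an $(m,k)$-path.*

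*Proof.* We use the layers $1,\dots,m$, each restricted to a copy of $\{0,\dots,m-1\}^{n-1}$. Put $t=\lfloor m^{n-2}/(4n)\rfloor$. Consider a layer with at most $t$ queried points, and the connected components of its unqueried points. For a component $A$, let $\partial A$ be the set of its neighbors in the layer that are outside $A$. All these have been queried. We need three facts.

*(a) One component, the giant, contains at least $3/4$ of the layer.* Join two independent uniform points of the layer by changing their coordinates in order. This route meets a given point with probability at most $n/m^{n-2}$. The two points thus lie in a common component with probability at least $3/4$, which proves the claim.

*(b) Any $u,u'\in A$ are joined in $A$ by a route of length at most $\|u-u'\|_1+3^n|\partial A|$.* We use the cycle argument of [19]. Let $\pi$ be a shortest route in the layer and $\pi'$ a route in $A$. Modulo 2, the edge set $\pi+\pi'$ is a sum of unit squares. Add to $\pi$ those of the squares which meet $\partial A$. The result also equals $\pi'$ plus the remaining squares, so it avoids $\partial A$. It has odd degree exactly at $u$ and $u'$, and hence contains a route between them. Each point of this route is on $\pi$ or within $\ell_\infty$-distance one of $\partial A$.

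*(c) If $A$ is not the giant, its $\ell_\infty$-diameter is at most $|\partial A|$.* The set $A$ contains no whole coordinate slice of the layer. Otherwise it would contain all query-free lines perpendicular to that slice, and these cover more than a quarter of the layer. Slices are connected, so every slice meeting $A$ contains a point of $\partial A$.

The adversary maintains an initial part of the path and a current layer with giant $G$. This part avoids $G$ and all higher layers, and its last point, the *head*, is adjacent to $G$. Initially the head is $v_0$ and the current layer is the first one.

Suppose that $u\in G$ is queried, and let $G'\subset G\setminus\{u\}$ be the new giant. Every component of $G\setminus\{u\}$ is adjacent to $u$. If the head is not adjacent to $G'$, the adversary extends the path to $u$, either directly or by a shortest route through a component $A\neq G'$. In all other cases, including queries outside $G$, the path is unchanged. The query is then answered according to the current path.

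When the current layer has $t$ queried points, the adversary selects the next higher layer with fewer than $t$. It also selects a vertical line which has no queried point and meets the giants of both layers. As long as fewer than $mt$ queries have been made, both choices are possible. Indeed, every layer passed has at least $t$ queries, and at least $m^{n-1}/2>mt$ vertical lines meet both giants. The path is extended by a shortest route through $G$ to this line, and then upwards until its head is adjacent to the new giant.

All answers remain consistent. The components $A$ used in one layer are disjoint, so $\sum|\partial A|\le2nt$. By (b) and (c), each layer contains $O(t+m)=O(m^{n-2})$ points of the path. After fewer than $mt$ queries the path can still be completed, within this bound, to end at any point of the current giant. □

The second lemma uses a clock as in [22], an unpredictable walk in the spirit of [4, 8] (see also [5]), and the tail resampling argument of [1].

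**LEMMA 6.2.** *Let $n\ge2$ and let $m$ be a large power of 4. For some $k=O(m^{n/2-1})$, every randomized algorithm which finds the end of each $(3m,k)$-path with probability at least $2/3$ needs at least $cm^{n/2}/\log^2m$ queries.*

*Proof.* Put $J=\log_2m$ and $r=\lfloor n/2\rfloor$. Let $w=1$ for even $n$ and $w=\sqrt m$ for odd $n$, so that $T:=wm^r=m^{n/2}$. We write points as $(y,z,\chi)$ with $y,\chi\in\mathbb Z^r$. The scalar $z$, and every instruction about it, is omitted for even $n$.

*The random path.* Let $\chi_0,\chi_1,\dots$ be a Hamiltonian path of $\{0,\dots,m-1\}^{r-1}\times\{1,\dots,m\}$ which starts at $(0,\dots,0,1)$ and has nondecreasing last coordinate. Let $W_{H,A}$ be the piecewise linear random function with $W_{H,A}(0)=0$ and independent values, uniform on $[0,A]$, at the nodes $H,2H,\dots$. Using independent copies, define

$$
y_\nu(t)=\Big\lfloor W_{m,m/2}(t)+\sum_{j=0}^{J-1}W_{2^j,\,2^j/(2J)}(t)\Big\rfloor\quad(\nu=1,\dots,r),
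$$

$$
z_i=\lfloor W_{m,m}(iw)\rfloor+2w\,(i\bmod2).
$$

Then $\|y(t+1)-y(t)\|_\infty\le1$ and $w\le|z_{i+1}-z_i|\le3w$, and all these coordinates lie in $[0,3m]$.

From $v_1$ the path makes moves $t=0,\dots,T-1$. With $i=\lfloor t/w\rfloor$, move $t$ consists of the following steps.

1. If $t=iw>0$, advance $\chi$ to $\chi_i$.
2. Move $z$ one step towards $z_{i+1}$.
3. Change $y$ from $y(t)$ to $y(t+1)$, one coordinate at a time.
4. If $t+1=(i+1)w$, move $z$ the remaining way to $z_{i+1}$.

The path is self-avoiding and has $O(w)$ points for each $\chi_i$. It thus has $O(wm^{r-1})=O(m^{n/2-1})$ points in each layer.

*Resampling.* Let $X$ be this path, identified with its node values. Choose $\tau$ uniformly from $\{0,\dots,T-1\}$. Obtain $Y$ by resampling, in every $W_{H,A}$, the values at all nodes that are at least $\tau+H$. Given $\tau$, the pair $(X,Y)$ is exchangeable. Each $W_{H,A}$ is unchanged on $[0,\lceil\tau/H\rceil H]$. Since $w$ divides $m$, the two paths share all moves $t<\tau$. The points added by the moves $t\ge\tau$ form the *tail*, which contains the end of the path. We claim that for every point $v$,

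$$
\mathbb P(v\in\text{tail of }Y\mid X)\le CJ^2/T.\tag{5}
$$

If $t\ge\tau+2H$, then the node nearest to $t$ is resampled and has weight at least $1/2$. So the new value $W_{H,A}(t)$ has conditional density at most $2/A$. For $t\geq\tau$ it follows that the new $y(t)$ is within $\ell_\infty$-distance one of a given point with probability at most

$$
\frac{CJ}{1+\min\{t-\tau,m\}},\qquad\text{and at most }Cm^{-r}\text{ if }t-\tau\ge2m.\tag{6}
$$

Let $v$ have clock coordinate $\chi_i$. The value $z_i$ determines the only move $t\in[iw,(i+1)w)$ which can add $v$. If it does add $v$, then $\|v_y-y(t)\|_\infty\le1$ and, for odd $n$, $|v_z-z_i|\le3w$. We consider three ranges of $\tau$.

- For $\tau\le iw-2m$, the condition on $z_i$ has probability $O(w/m)=O(1/w)$ when $n$ is odd. By independence and (6), the probability of adding $v$ is $O(1/T)$ for either parity.
- For $iw-2m<\tau<iw$, the first bound in (6) applies with $t-\tau\ge iw-\tau$.
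- For $\tau\ge iw$, the value $z_i$ is unchanged. Hence $t$ does not depend on $\tau$, and only $\tau\le t$ contributes.

The sum over $\tau$ is $O(J^2)$, which proves (5).

*Conclusion.* By averaging it suffices to consider a deterministic algorithm with $q$ queries which succeeds on $X$ with probability at least $2/3$. Count its output as one more query. Let $\mathcal E$ be the event that its run on $X$ queries the tail of $Y$, or its run on $Y$ queries the tail of $X$. By (5) and exchangeability, $\mathbb P(\mathcal E)\le2(q+1)CJ^2/T$.

Outside $\mathcal E$ the two runs coincide by induction, because a common query lies in neither tail and gets the same answer. In particular the output is not in the tail of $X$, so it is wrong. Thus $\mathbb P(\mathcal E)\ge2/3$. □

### 6.2 Test problems

Fix an $(m,k)$-path. For an integer $\ell\ge1$ chosen below, put

$$
P=64\ell,\qquad M=P(m+\tfrac12),\qquad\kappa=10^{-3}.
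$$

**The first component.** Let $\omega$ be a triangular wave with slopes $\pm1$, period $4\ell$ and range $[-\ell,\ell]$. Define the increasing bijections

$$
a(s)=\int_0^s\mathrm e^{\omega(t)}\,dt,\qquad b(s)=\int_0^s\mathrm e^{-\omega(t)}\,dt,
$$

and apply them to vectors coordinatewise. Let $\phi$ be the convex $C^1$ function with $\phi(0)=0$ and $\phi'(a(s))=b(s)$ for $|s|\le M+3$, continued affinely on both sides. The graph of $\phi'$ is the staircase mentioned in the introduction. We set

$$
f_1(x)=\sum_{j=1}^n\phi(x_j).
$$

For $s,p\in[-M-3,M+3]^n$, let $h_p$ be the linearization of $f_1$ at $a(p)$. Its linearization error at $a(s)$ is

$$
D(s,p)=f_1(a(s))-h_p(a(s))=\sum_{j=1}^n\int_{p_j}^{s_j}\!\!\int_{p_j}^{u}\mathrm e^{\omega(u)-\omega(t)}\,dt\,du .
$$

Put $\rho_j=|s_j-p_j|$. Since $\omega$ is 1-Lipschitz,

$$
0\le D(s,p)\le\sum_j(\mathrm e^{\rho_j}-1-\rho_j).\tag{7}
$$

The two quantities

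$$
\frac{\partial D}{\partial s_j}=\int_{p_j}^{s_j}\mathrm e^{\omega(s_j)-\omega(t)}dt,\qquad-\frac{\partial D}{\partial p_j}=\int_{p_j}^{s_j}\mathrm e^{\omega(u)-\omega(p_j)}du
$$

have the sign of $s_j-p_j$, and

$$
1-\mathrm e^{-\rho_j}\le\Big|\frac{\partial D}{\partial s_j}\Big|,\ \Big|\frac{\partial D}{\partial p_j}\Big|\le\mathrm e^{\rho_j}-1.\tag{8}
$$

The integral of $\mathrm e^{\pm\omega}$ over a period is $2(\mathrm e^\ell-\mathrm e^{-\ell})\in[\mathrm e^\ell,2\mathrm e^\ell]$. Restricting $t$ to the period next to $p_j$ and $u$ to the period next to $s_j$, we obtain

$$
D(s,p)\ge\mathrm e^{2\ell}\quad\text{if }\|s-p\|_\infty\ge8\ell=P/8.\tag{9}
$$

Thus $D$ is comparable to a squared distance at distances below one, but is exponentially large at distance $P/8$.

**The background.** The cube $[-M,M]^n$ is covered by the *blocks*

$$
Q_z=Pz+[-P/2,P/2]^n,\qquad z\in\{-m,\dots,m\}^{n-1}\times\{1,\dots,m\},
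$$

and the bottom block $Q_0=\{p\in[-M,M]^n\mid p_n\le P/2\}$.

If $z$ is not on the path, put $r_z=0$ and $c_z=e_n$. If $z=v_i$ with $i\geq1$, let $r_z\in\{1,\dots,k\}$ be its position among the path points of its layer, and put

$$
c_z=e_n+(v_i-v_{i-1})+(v_{i+1}-v_i),
$$

omitting the last term for $i=K$. On the respective blocks define the nonnegative functions

$$
V_0(p)=\kappa\|p\|_1,\qquad V_z(p)=\kappa\Big(nM+4P\big((k+1)z_n+r_z\big)+c_z^T(p-Pz)\Big).
$$

Let $V^+(p)$ be the least of these values over the blocks containing $p$.

We have $|c_z^T(p-Pz)|\le3P/2$ on $Q_z$. Hence, if one block lies directly above another or follows it on the path, its function is strictly larger on their common face. The path never moves downwards or reverses, so $c_z$ has inner product at least one with $e_n$ and with the path directions at $z$.

Call a signed coordinate vector $u$ *uphill* at $p$ if $V^+(p-tu)\le V^+(p)-\kappa t$ for all small $t>0$. The preceding observations show that

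$$
e_n\text{ is uphill at every }p\text{ with }p_n>0.\tag{10}
$$

**The second component.** Let $\Gamma$ be the polygonal line through $Pv_0,\dots,Pv_K$, which we call the *valley*. Put $V(p)=-5n-\kappa\sigma$ at the point of $\Gamma$ with arc length $\sigma$ from the origin, and $V=V^+$ elsewhere. Then $V$ is lower semicontinuous and $\sup V-\inf V=O(\ell mk)$. We define

$$
f_2(x)=\max_{p\in[-M,M]^n}\{h_p(x)-V(p)\}.
$$

A maximizer $p$ is *active* at $x$. It is a *valley point* if $p\in\Gamma$ and a *background point* otherwise. For $\|s\|_\infty\le M+3$ we have

$$
\Psi(s):=f(a(s))=\min_p\{D(s,p)+V(p)\}.\tag{11}
$$

Finally, choose $C_1=C_1(n)$ such that $n\mathrm e^3+\sup V-\inf V\le C_1\ell mk$ always holds. Let $\ell$ be the least positive integer with $\mathrm e^{2\ell}>C_1\ell mk$. Then $\mathrm e^{2\ell}=O(mk\log(2mk))$, and $f_1$ depends only on $n$, $m$ and $k$.

**LEMMA 6.3.** *For $x\in\mathbb R^n$, let $s$ be the projection of $a^{-1}(x)$ onto $[-M-3,M+3]^n$. All active points lie in*

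$$
Z(s)=\{p\mid\|p-s\|_\infty\le P/8\}.
$$

*The value $f_2(x)$ and the set $\partial f_2(x)$ can be computed with $4^n$ path queries. Moreover, **A1** and **A2** hold with $x_0=0$ and $L=R=R_0$, where $\mathrm e^\ell\le R_0=O(m\mathrm e^\ell)$ is independent of the path. The Lipschitz bound is valid on all of $\mathbb R^n$.*

*Proof.* Let $\bar p$ be the projection of $s$ onto $[-M,M]^n$. We have

$$
f_1(x)-h_p(x)=D(s,p)+(b(s)-b(p))^T(x-a(s)),
$$

and the last term is minimized at $p=\bar p$. By (7), an active point therefore satisfies

$$
D(s,p)\le D(s,\bar p)+\sup V-\inf V<\mathrm e^{2\ell}.
$$

The first claim follows from (9).

The set $\partial f_2(x)$ is the convex hull of the vectors $b(p)$ with $p$ active. So it suffices to know $V$ on $Z(s)$. This cube meets at most two blocks in each coordinate direction, and $V$ is known on $Q_0$. Querying the indices of the other blocks met, and their lattice neighbors, gives the required data.

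On $[-M-3,M+3]$ both $|a|$ and $|b|$ are $O(m\mathrm e^\ell)$. This gives the Lipschitz bound. We have $f(0)\le-5n$, and $f(x)<0$ is possible only if a valley point is active. Hence $\mathcal F_0\subset a([-M,M]^n)$. □

### 6.3 Critical points of the test problems

We now show that $\Psi$ has a direction of uniform ascent everywhere away from the end of the valley.

**LEMMA 6.4.** *If $\|s\|_\infty<M+3$ and $\|s-Pv_K\|_\infty\ge P/4$, then there is $d$ with $\|d\|_\infty\le2$ and $\Psi'(s;d)\ge\kappa/6$.*

*Proof.* Write $g(p)=\nabla_sD(s,p)$. By Theorem 2.2 we need $g(p)^Td\ge\kappa/6$ for all active $p$. For a signed coordinate vector $u$, (8) gives

$$
g(p)^Tu\ge\begin{cases}1/2&\text{if }u^T(s-p)\ge1,\\ \kappa/3&\text{if }u^T(s-p)\ge\kappa/2,\\-5\kappa&\text{if }u^T(s-p)\ge-4\kappa.\end{cases}\tag{12}
$$

An active background point minimizes $D(s,\cdot)+V^+$, because $V\le V^+$. An active valley point minimizes $D(s,\cdot)+V$ along $\Gamma$. The first-order conditions and (8) give the following for active $p$.

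- **(B1)** If $p$ is a background point and $u$ is uphill at $p$, then $u^T(s-p)\ge\kappa/2$.
- **(B2)** If $p$ is a background point and $t\mapsto V^+(p+te_j)$ is $3\kappa$-Lipschitz on a neighborhood of zero, then $|s_j-p_j|\le4\kappa$.
- **(V1)** If $\Gamma$ leaves $p$ in direction $u$, then $u^T(p-s)\ge\kappa/2$.
- **(V2)** If $\Gamma$ arrives at $p$ in direction $u$, then $u^T(p-s)\le4\kappa$.

If some background point is active, then $\Psi(s)\ge0$, so $D(s,p)\ge5n$ on $\Gamma$. Since $\mathrm e^2-3<5$, (7) then implies

$$
\|s-p\|_\infty\ge2\quad\text{for all }p\in\Gamma.\tag{13}
$$

*Case 1: $s_n<P/4$.* All active points have $p_n<P/2$, and active valley points lie on the first edge. If only valley points are active, take $d=-e_n$ by (V1).

Suppose that a background point is active. If $|s_j|\ge2$ and $d=\operatorname{sign}(s_j)e_j$, then $d^T(s-p)\ge\kappa/2$ for every active background point. This is clear if $d^Tp\le0$, and otherwise follows from (B1). If no valley point is active, such an index $j$ exists by (13) with $p=0$.

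If a valley point is also active, then (13), (V1) and (V2) show that either $|s_j|\ge2$ for some $j<n$, or $s_n\le-2$. The corresponding $d$ also satisfies $d^T(s-p)\ge2$ on the whole first edge.

*Case 2: $s_n\ge P/4$ and no valley point is active.* Take $d=e_n$, by (10) and (B1).

In the remaining cases $s_n\ge P/4$ and a valley point is active. The cube $Z=Z(s)$ contains neither end of $\Gamma$. If $Z$ contains a vertex $Pv_i$, then it lies in the interior of $Q_{v_i}$ and meets only the two incident edges. Otherwise it meets a single edge and lies between its endpoints, within distance $P/4$ of the edge in each other coordinate. In both situations, the directions of the edges meeting $Z$ are uphill throughout $Z$.

*Case 3: $\Gamma\cap Z$ is a segment with direction $u$.* If only valley points are active, take $d=-u$ by (V1).

Otherwise (V1), (V2) and (13) give a signed coordinate vector $u'\perp u$ with $u'^T(s-p)\ge2$ on the segment. Condition (B2) applies in this coordinate. By (12),

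$$
\begin{aligned}
g(p)^Tu&\ge-5\kappa,& g(p)^Tu'&\ge\tfrac12-5\kappa&&\text{at active valley points},\\
g(p)^Tu&\ge\kappa/3,& g(p)^Tu'&\ge-10\kappa&&\text{at active background points}.
\end{aligned}\tag{14}
$$

Since $\kappa=10^{-3}$, the direction $d=u+u'/60$ has the required property.

*Case 4: $\Gamma$ turns in $Z$.* The facts used below are invariant under translations and signed permutations of the coordinates. We may thus assume that the corner is the origin, the *incoming* points are $te_1$ with $t<0$, and the *outgoing* points are $te_2$ with $t>0$.

Suppose first that only valley points are active. If an incoming point is active, then $s_1\le-\kappa/2$ by (V1). Thus $p_1-s_1\ge\kappa/2$ for all active points, and we take $d=-e_1$. Otherwise we take $d=-e_2$ by (V1).

Suppose now that a background point is active. It suffices to find $u\in\{e_1,e_2\}$ and $u'$ with $\|u'\|_1\le2$ satisfying the first line of (14). The second line is then automatic, because both $e_1$ and $e_2$ are uphill and (B2) applies in every coordinate.

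If an outgoing point is active, then $s_2\ge-4\kappa$ by (V2). Hence $p_2-s_2\le4\kappa$ at all active valley points, and we take $u=e_2$. Otherwise (V2) allows $u=e_1$.

If $s_1\ge1$, or $s_2\le-1$, or $|s_j|\ge1$ for some $j\ge3$, take $u'=e_1$, $-e_2$ or $\operatorname{sign}(s_j)e_j$, respectively. Assume that none of these holds. Then the corner is not active, since (V1) and (V2) would give $\|s\|_\infty<1$, contrary to (13). An active incoming point has $|s_1-p_1|\le4\kappa$, so (13) forces $s_2\ge2$. An active outgoing point has $|s_2-p_2|\le4\kappa$, which forces $s_1\le-2$. By (12), the vector $u'=e_2-e_1$ works for both kinds. □

Put $\theta=\kappa/(480n)$ and $\varepsilon_0=\kappa\theta/200$.

**LEMMA 6.5.** *If $x=a(s)$ is $(\varepsilon_0\mathrm e^{-\ell},\varepsilon_0)$-critical, then $\|s-Pv_K\|_\infty<P/2$. In particular, rounding $s/P$ gives $v_K$.*

*Proof.* Suppose that $\|s-Pv_K\|_\infty\ge P/2$, and let $\xi_i\in\partial_{\varepsilon_0}f_i(x)$ for $i=1,2$.

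First let $s_j>M+2$ for some $j$. Put $\alpha=a(M+2)-a(M+1)$ and $\beta=b(M+1)-b(M)$, so that $\alpha\beta\ge\mathrm e^{-2}$. Since $f_2(x+te_j)\le f_2(x)+tb(M)$ for all $t>0$, we have $\xi_{2,j}\le b(M)$. Decreasing $x_j$ to $a(M+1)$ in the inequality defining $\xi_1$ gives $\xi_{1,j}\ge b(M+1)-\varepsilon_0/\alpha$. Thus

$$
\|\xi_1-\xi_2\|\ge(1-\mathrm e^2\varepsilon_0)\beta\ge\mathrm e^{-\ell}/2.
$$

The case $s_j<-M-2$ is symmetric.

Now let $\|s\|_\infty\le M+2$. Maximize $\Psi(s')-\frac\kappa{24}\|s'-s\|_\infty$ over $\|s'-s\|_\infty\le\theta$. By Lemma 6.4 a maximizer $s'$ lies on the boundary, so

$$
\Psi(s')\ge\Psi(s)+\kappa\theta/24.
$$

Put $d=a(s')-x$. Then $|d_j|\le2\theta\mathrm e^{\omega(s_j)}$, and hence $\|d\|\le\mathrm e^\ell$. Since $1-\mathrm e^{-3\theta}\ge2\theta$, we also have $x-d=a(s'')$ with $\|s''-s\|_\infty\le3\theta$. By (7),

$$
f_1(x+d)+f_1(x-d)-2f_1(x)=D(s',s)+D(s'',s)\le10n\theta^2=\kappa\theta/48 .
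$$

Adding the inequality for $\xi_2$ at $x+d$ to that for $\xi_1$ at $x-d$, and using $f_2=f_1-f$, we obtain

$$
(\xi_2-\xi_1)^Td\le\frac{\kappa\theta}{48}-\frac{\kappa\theta}{24}+2\varepsilon_0\le-2\varepsilon_0 .
$$

In both cases $\|\xi_1-\xi_2\|>\varepsilon_0\mathrm e^{-\ell}$. □

### 6.4 Complexity results

**THEOREM 6.6.** *For every $n\ge2$ there are $c,N_0>0$ with the following property. Let $N=LR/\varepsilon\ge N_0$ and $0\le\delta\le\varepsilon/R$. Suppose that an algorithm finds a $(\delta,\varepsilon)$-critical point of every problem satisfying **A1** and **A2** with at most $q$ oracle calls.*

*(i) If the algorithm is randomized and succeeds with probability at least $2/3$, then*

$$
q\ge c\,N^{n/(n+4)}/\log^3N.
$$

*(ii) If the algorithm is deterministic, then*

$$
q\ge c\,N^{(n-1)/(n+1)}/\log^3N.
$$

*These bounds remain valid if both components are $L$-Lipschitz on $\mathbb R^n$, the component $f_1$ is separable and known to the algorithm, and the oracle returns the whole set $\partial f_2(x)$.*

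*Proof.* By Lemma 6.3 and the choice of $\ell$,

$$
R_0^2/\varepsilon_0\le Cm^3k\log(2mk).
$$

Suppose that the right-hand side is at most $N$. For an $(m,k)$-path, consider the components

$$
x\mapsto\frac{\varepsilon}{\varepsilon_0}\,f_i\Big(\frac{R_0}{R}(x-x_0)\Big),\qquad i=1,2.
$$

They are $L$-Lipschitz and satisfy **A1**. A $(\delta,\varepsilon)$-critical point for them corresponds to a $(\delta',\varepsilon_0)$-critical point of the test problem with $\delta'\le\varepsilon_0/R_0\le\varepsilon_0\mathrm e^{-\ell}$. If a single subgradient is required, let the oracle return the one of least norm. By Lemmas 6.3 and 6.5, the algorithm finds the end of the path with $4^nq$ path queries.

For (i), use the $(3m,k)$-paths of Lemma 6.2, where $k=O(m^{n/2-1})$. We can choose a power of 4 with $m\ge c(N/\log N)^{2/(n+4)}$. Then

$$
4^nq\ge c\,m^{n/2}/\log^2m\ge c\,N^{n/(n+4)}/\log^3N.
$$

For (ii) with $n\ge3$, use Lemma 6.1, where $k=O(m^{n-2})$. We can choose $m\ge c(N/\log N)^{1/(n+1)}$, which gives $q\ge c(N/\log N)^{(n-1)/(n+1)}$. For $n=2$ the two exponents coincide, so (ii) follows from (i). □

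By Markov's inequality, Algorithm 4.3 stops within three times its bound on the expected cost with probability at least $2/3$. Theorems 5.2, 5.3 and 6.6 therefore establish (2), both for ε-criticality and for the stopping condition (3) with $\delta\le\varepsilon/R$.

## 7 Conclusions

We have determined the exponent of the oracle complexity of ε-criticality under **A1** and **A2** in every fixed dimension $n\ge2$. It is $(n-1)/(n+1)$ for deterministic methods and $n/(n+4)$ for randomized methods. Since $f_1$ is known in the test problems, the lower bounds also limit methods which solve their convex subproblems exactly, or which keep every cut and minimize a nonconvex cutting plane model globally.

The constants in our upper bounds grow at least exponentially with $n$, so the algorithms are not proposed as solvers for large problems. The exact logarithmic factors remain open here, as does the complexity of condition (3) for criticality tolerances $\delta$ much larger than $\varepsilon/R$.

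## References

[1] S. Aaronson: Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4):804–824, 2006.

[2] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani: On the rate of convergence of the difference-of-convex algorithm (DCA). *Journal of Optimization Theory and Applications*, 202:475–496, 2024.

[3] D. Aldous: Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 11(2):403–413, 1983.

[4] I. Benjamini, R. Pemantle and Y. Peres: Unpredictable paths and percolation. *Annals of Probability*, 26(3):1198–1211, 1998.

[5] S. Bubeck and D. Mikulincer: How to trap a gradient flow. *Conference on Learning Theory*, 2020.

[6] J.M. Danskin: *The Theory of Max-Min.* Springer, Berlin, 1967.

[7] S. Gratton and Ph.L. Toint: Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

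[8] O. Häggström and E. Mossel: Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Annals of Probability*, 26(3):1212–1231, 1998.

[9] J.-B. Hiriart-Urruty: How to regularize a difference of convex functions. *Journal of Mathematical Analysis and Applications*, 162:196–209, 1991.

[10] A. Hollender and M. Zampetakis: The computational complexity of finding stationary points in non-convex optimization. *Conference on Learning Theory*, 2023.

[11] K. Joki, A.M. Bagirov, N. Karmitsa and M.M. Mäkelä: *New Proximal Bundle Method for Nonsmooth DC Optimization.* TUCS Technical Report No 1130, Turku, 2015.

[12] G. Kornowski: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[13] J. Li and S. Pan: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[14] D.C. Llewellyn, C. Tovey and M. Trick: Local optimization on graphs. *Discrete Applied Mathematics*, 23(2):157–178, 1989.

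[15] A.S. Nemirovsky and D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization.* Wiley, Chichester, 1983.

[16] F.M. Pirani: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.

[17] K. Sun and X.A. Sun: Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS Journal on Optimization*, 5(4):321–339, 2023.

[18] P.D. Tao and L.T.H. An: Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1):289–355, 1997.

[19] Á. Timár: Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*, 141(2):475–480, 2013.

[20] S.A. Vavasis: Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1):60–80, 1993.

[21] A. Yurtsever and S. Sra: CCCP is Frank–Wolfe in disguise. *Advances in Neural Information Processing Systems*, 35, 2022.

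[22] S. Zhang: Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, 39(3):948–977, 2009.
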